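# The limits of parameter decoupling: sharp mean-error rates for the deep orthogonal decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Orthogonal Decomposition (DOD) approximates the solutions of a parametrized problem with a basis that depends on a chosen subset of the parameters. We determine how the convergence rates of the different choices constrain one another. The setting is that of continuous solution maps with values in a Hilbert space, $d$ independent uniform parameters, and errors measured in $L^q$ mean with $1\le q<\infty$.

Write $\varepsilon^{-s(F)}$ for the growth of the number of modes needed when the basis ignores the parameters in $F$. We prove that the possible systems of finite exponents are exactly the functions $s(F)=\max_z(\sum_{i\in F}z_i-q)_+$, where $z$ ranges over a finite set of nonnegative vectors. This gives a sharp lower bound on the exponents of all decouplings in terms of the exponent of a global basis. We also find the optimal rate, logarithms included, that algebraic bounds for some decouplings guarantee for a basis with fewer inputs. The main tool is a Loomis–Whitney inequality for Kolmogorov widths, proved through the convexity of quantum relative entropy. Finally, in an idealized model where exponents can be queried exactly, we show that $O(\log d)$ queries suffice to find a nearly optimal decoupling of fixed size.

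## 1 Introduction

Inverse problems, optimal control and uncertainty quantification require solving a parametrized PDE many times. Projection-based reduced order models make this affordable when the solutions lie near a subspace of small dimension. They lose their efficiency when the Kolmogorov widths of the solution manifold decay slowly, as happens with moving sources or obstacles.

Franco, Manzoni, Zunino and Hesthaven [1] proposed the Deep Orthogonal Decomposition for problems in which only some parameters cause the slow decay. They split the parameter vector as $y=(\mu,\nu)$ and let a neural network produce a basis from $\mu$ alone. Their Theorem 1 states that the mean projection error can be made smaller than $\mathbb E_\mu[d_n(\mathscr S_\mu)]+\varepsilon$, where $\mathscr S_\mu$ is the slice of the solution manifold obtained by fixing $\mu$. The split is supplied by the user, and its discovery is left open in [1, Section 7].

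Giving all the parameters to the network makes the slices single points, but then the network must learn the whole solution map. A useful improvement of [1, Theorem 1] should therefore keep a good rate with *fewer* inputs. In this work we determine how far such an improvement can go. We assume throughout that the parameters are independent and uniform and that the solution map is continuous. For $L^q$ errors with $q<\infty$, we obtain the following.

* Suppose that algebraic rates are known for several splits. We find the best rate that can be guaranteed for a basis receiving only their common inputs, with upper and lower bounds that match up to constants (Theorem 2).
* We characterize the systems of finite convergence exponents that the $2^d$ splits of a single problem can have (Theorem 3). In particular, if a global basis converges with exponent $\alpha>0$, there are weights $z_i\ge0$ of sum $1/\alpha+q$ such that the exponent $\beta$ of a DOD with input set $I$ always satisfies
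$$\frac1\beta\ \ge\ \frac1\alpha-\sum_{i\in I}z_i .$$
Thus each parameter carries a share of the Kolmogorov barrier, and adapting to a group of parameters removes at most the sum of their shares.
* Suppose that the exponent of any split can be queried. Then a set of $p$ inputs that is optimal up to a relative tolerance $\eta$, in the sense of Section 5, can be found with $(C/\eta)^{p+1}\log d$ queries. For small $\eta$ and large $d$, at least $(c/\eta)^p$ queries are necessary (Theorem 4).

Section 2 fixes the notation and reviews earlier work. Section 3 presents the underlying inequality and the maps that saturate it. Convergence rates are the subject of Section 4, and the discovery of the split that of Section 5. Section 6 discusses the limitations of the results. The two longer proofs are in the Appendices.

## 2 Problem setup

Let $H$ be a real separable Hilbert space. Whenever we construct an example, $H$ is infinite-dimensional. The upper bounds hold in every $H$ with the same constants, so they are independent of any spatial discretization.

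Let $d\ge2$ and $[d]=\{1,\dots,d\}$. We equip $Y=[0,1]^d$ with the uniform probability $\mathbb P$, whose expectation is $\mathbb E$. Let $\mathscr U$ be the set of continuous maps $u:Y\to H$ with $\|u(y)\|\le1$ for all $y$. The Kolmogorov width of $S\subset H$ is
$$d_n(S)=\inf_{\dim W\le n}\ \sup_{v\in S}\operatorname{dist}(v,W),$$
where $W$ always denotes a linear subspace.

A *decoupling* is described by the set $F\subseteq[d]$ of parameters **withheld** from the basis. Thus $\nu=y_F$, and the input of the network is $\mu=y_{F^c}$. For $u\in\mathscr U$ and $1\le q\le\infty$, set
$$d_{n,q}(\mu)=\inf_{\dim W\le n}\big\|\operatorname{dist}(u(\mu,\cdot),W)\big\|_{L^q(d\nu)},\qquad e_{n,q}(F)=\|d_{n,q}\|_{L^q(d\mu)} .$$
The function $d_{n,q}$ is continuous because $u$ is uniformly continuous. The case $F=[d]$ corresponds to a global basis, which for $q=2$ is the POD basis. Moreover $e_{n,\infty}(F)=\sup_\mu d_n(\mathscr S_\mu)$, so Assumption A2 of [1] is an algebraic bound on $e_{n,\infty}(F)$.

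The following variant of [1, Theorem 1] identifies $e_{n,q}(F)$ as the best error of a DOD.

**Lemma 1.** *The number $e_{n,q}(F)$ is the infimum of $\|\operatorname{dist}(u(y),V(\mu))\|_{L^q}$ over Borel maps $V$ whose values are finitely many subspaces of dimension at most $n$. It is nondecreasing in $F$, and it does not increase when $u$ is composed with an orthogonal projection.*

*If $q<\infty$, it is also the infimum of $\|u-\mathbf V_\mu\mathbf V_\mu^{*}u\|_{L^q}$ over all finite-dimensional ambient spaces and all ReLU networks $\mu\mapsto\mathbf V_\mu$ with $n$ columns in the ambient space.*

*Proof.* Any choice of subspaces has error at least $d_{n,q}(\mu)$ on each slice. Conversely, partition the range of $\mu$ into small cubes, and use on each cube a subspace that is nearly optimal at its center. Uniform continuity gives the first claim. If $F\subseteq F'$, a function of $y_{F'^c}$ is also a function of $y_{F^c}$, which gives monotonicity. The claim on projections follows by projecting the subspaces.

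Finally, represent the finitely many subspaces by orthonormal bases padded with zero columns. By [1, Lemma A1], the resulting matrix-valued map is an $L^1$ limit of uniformly bounded ReLU networks. Pass to an almost everywhere convergent subsequence and apply dominated convergence. $\square$

We measure the cost of a decoupling by the number of modes and by its exponent,
$$N_q(\varepsilon;F)=\min\{n:e_{n,q}(F)\le\varepsilon\},\qquad s_q(F)=\limsup_{\varepsilon\to0}\frac{\log(1+N_q(\varepsilon;F))}{\log(1/\varepsilon)} .$$
An error of order $n^{-\beta}$ corresponds to $s_q(F)=1/\beta$. Clearly $s_q(\emptyset)=0$, and $s_q$ is nondecreasing in $F$.

Let $K\subseteq[d]$ be nonempty, and let $\mathcal F$ be a family of nonempty proper subsets of $K$ whose union is $K$. A *fractional cover* of $K$ is a vector $x\in[0,1]^{\mathcal F}$ with $\sum_{F\ni i}x_F\ge1$ for all $i\in K$. Its weight $|x|=\sum_Fx_F$ is larger than $1$, since $K\notin\mathcal F$. We write $z(F)=\sum_{i\in F}z_i$. For costs $c_F\ge0$, linear programming duality gives
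$$\min_x\sum_Fx_Fc_F=\max\big\{z(K):\ z\in[0,\infty)^K,\ z(F)\le c_F\text{ for all }F\in\mathcal F\big\}.\tag{1}$$

### 2.1 An instructive example

Divide $[0,1]^2$ into $k\times k$ equal cells and take orthonormal vectors $e_1,\dots,e_k$. Put
$$u(y)=\sin^2(\pi ky_1)\sin^2(\pi ky_2)\,e_i$$
on the $i$th diagonal cell, and $u=0$ elsewhere. One may think of two objects that interact only when they are close.

A DOD with a single mode is exact, whether it receives $y_1$ or $y_2$. However, if $\dim W\le k/2$, then $\sum_i\operatorname{dist}(e_i,W)^2\ge k/2$, and the $L^q$ error of $W$ is at least $k^{-1/q}/8$. Two perfect decouplings are therefore compatible with a global basis needing of the order of $\varepsilon^{-q}$ modes. This is the origin of the shift by $q$ in our results.

### 2.2 Existing results in the literature

Franco [2] studied the measurability and continuity of optimal parameter-dependent bases. Kotowski and Ohlberger [3] extended the DOD to parabolic problems and analyzed its error. In these works, as in [1], the inputs of the basis are fixed in advance. Width estimates can be transferred through holomorphic maps [4, 5], but here no regularity beyond continuity is assumed.

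The closest result we know is algebraic. Briët, Christandl, Leigh, Shpilka and Zuiddam [6, Theorem 2.1] prove a statement equivalent, over the reals, to the following: if the two families of slices of a *bilinear* map span at most $n_1$ and $n_2$ dimensions, then its range spans at most $n_1n_2$ dimensions. Section 2.1 shows that this fails for general maps. Theorem 1 below is a substitute that allows nonlinear maps, approximate ranks and arbitrary fractional covers.

For sizes of sets, such inequalities go back to Loomis and Whitney [7] and Finner [8]. Proving their sharpness through (1) is the method of Atserias, Grohe and Marx [9]. Counting does not apply directly to widths, since the subspaces attached to different slices need not be spanned by parts of one common basis.

We overcome this by combining two known ideas. The first is the noncommutative Shearer inequality, which appears in several forms in [10, 11, 12, 13]. The second is Forster's radial isotropic position [14], used for subspace recovery in [15], of which we need a regularized version. We are not aware of earlier results relating the convergence rates of different decouplings in this generality.

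## 3 A Loomis–Whitney inequality for Kolmogorov widths

Our basic estimate converts widths of slices into one subspace that is accurate outside a set of small probability.

**Theorem 1.** *Let $u\in\mathscr U$, let $x$ be a fractional cover of $[d]$ by $\mathcal F$, and let $G\subseteq Y$ be a Borel set. Let $t,\gamma>0$, and let $n_F\ge1$ be integers. Assume that, for every $F\in\mathcal F$ and every value $\mu$ of $y_{F^c}$,*
$$d_{2^jn_F}\big(\{u(y):y\in G,\ y_{F^c}=\mu\}\big)\le2^{-\gamma j}\,t,\qquad j=0,1,2,\dots\tag{2}$$
*Then, for every $\delta\in(0,1]$, there is a subspace $W$ such that*
$$\dim W\le\delta^{1-|x|}\prod_{F\in\mathcal F}(C_\gamma n_F)^{x_F},\qquad\mathbb P\big(G\cap\{\operatorname{dist}(u,W)>3t\}\big)\le\delta,$$
*where $C_\gamma=2\cdot4^{1/(1-4^{-\gamma})}$.*

*Proof.* See Appendix A. $\square$

### 3.1 Extremal maps

All our examples are sums of the building blocks below, in which the diagonal of Section 2.1 is replaced by a linear code. Fix a prime $Q>2^d$, and write $P_W$ for the orthogonal projector onto $W$.

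**Lemma 2.** *Let $k_1,\dots,k_d,h$ be nonnegative integers with $h\le k([d])$, and put $M_F=Q^{(k(F)-h)_+}$. There is a map $v\in\mathscr U$, vanishing on $\partial Y$ and spanning a finite-dimensional space with projector $\Pi$, such that the following hold for all $1\le q\le\infty$ and $F\subseteq[d]$.*

*(i) $\mathbb P(v\ne0)=Q^{-h}$ and $2^{-d}Q^{-h/q}\le\|v\|_{L^q}\le Q^{-h/q}$.*

*(ii) For every value $\mu$ of $y_{F^c}$, the slice $v(\mu,\cdot)$ spans at most $M_F$ dimensions.*

*(iii) For every such $\mu$ and every finite-dimensional $W$,*
$$\|\operatorname{dist}(v(\mu,\cdot),W)\|_{L^q}\ge\Big(1-\frac{\operatorname{tr}(P_W\Pi)}{M_F}\Big)\|v(\mu,\cdot)\|_{L^q}.$$
*In particular, $e_{n,q}(F)\ge2^{-d-1}Q^{-h/q}$ for $n\le M_F/2$.*

*Proof.* Divide the $i$th axis into $Q^{k_i}$ equal intervals, labeled by $\mathbb F_Q^{k_i}$. The cells of $Y$ are then labeled by vectors $\xi\in\mathbb F_Q^{k([d])}$.

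A uniformly random $a\times b$ matrix over $\mathbb F_Q$, with $a\le b$, fails to have full rank with probability at most $\sum_{j<a}Q^{j-b}<1/(Q-1)$. By a union bound, there is an $h\times k([d])$ matrix $L$ such that, for every $F$, the columns belonging to the axes in $F$ have rank $\min\{h,k(F)\}$.

Choose orthonormal vectors $e_\xi$ for $\xi\in\ker L$, and let $\chi(y)=\prod_i\sin^2(\pi Q^{k_i}y_i)$. Set $v=\chi e_\xi$ on each cell $\xi\in\ker L$, and $v=0$ elsewhere. This map is continuous, since $\chi$ vanishes on the cell boundaries. The kernel contains a fraction $Q^{-h}$ of the cells, and $\chi$ has mean $2^{-d}$ on each cell. This proves (i).

When $\xi_{F^c}$ is fixed, the equation $L\xi=0$ has either no solution or exactly $M_F$ solutions. This proves (ii). In the second case, the numbers $D_\xi=\operatorname{dist}(e_\xi,W)\in[0,1]$ attached to these solutions satisfy
$$\frac1{M_F}\sum_\xi D_\xi\ \ge\ \frac1{M_F}\sum_\xi D_\xi^2\ \ge\ 1-\frac{\operatorname{tr}(P_W\Pi)}{M_F}.$$
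Their $q$th power mean is no smaller than their mean, and $\chi$ has the same distribution on all cells of the slice. This proves the inequality in (iii). The last claim follows from (i) and $\operatorname{tr}(P_W\Pi)\le\dim W$. $\square$

**Remark 1.** Take $H=H_0^1(\Omega)$ for a bounded domain $\Omega$. Every $u\in\mathscr U$ is then the solution map of a Poisson problem whose source depends continuously on $y$ in $H^{-1}(\Omega)$. Our examples are thus parametrized PDEs, although synthetic ones.

## 4 Convergence rates across decouplings

### 4.1 Removing inputs from the network

Let $\mathcal F$ be a family of nonempty proper subsets of a nonempty set $K\subseteq[d]$, with union $K$. The decoupling $K$ uses only the inputs common to all the decouplings in $\mathcal F$. Fix $1\le q<\infty$, $1\le r\le\infty$ and numbers $\beta_F>0$, and consider the class
$$\mathscr C=\big\{u\in\mathscr U:\ e_{n,r}(F)\le n^{-\beta_F}\ \text{ for all }n\ge1\text{ and }F\in\mathcal F\big\}.$$
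For a fractional cover $x$ of $K$, define
$$\sigma(x)=\sum_F\frac{x_F}{\beta_F},\qquad\tau(x)=q(|x|-1)+\frac qr\,\sigma(x).$$
The function
$$\varphi(\theta)=\min_x\big[\theta\sigma(x)+(1-\theta)\tau(x)\big],\qquad0\le\theta\le1,$$
is positive, concave and piecewise affine. By the minimax theorem,
$$s_*:=\max_\theta\varphi(\theta)=\min_x\max\{\sigma(x),\tau(x)\}.$$

**Theorem 2.** *Let $\lambda=0$ if $\varphi$ has a unique maximizer, and $\lambda=1+s_*/q$ otherwise. If $H$ is infinite-dimensional, then, as $\varepsilon\to0$,*
$$\sup_{u\in\mathscr C}N_q(\varepsilon;K)\ \asymp\ \varepsilon^{-s_*}\big(\log(1/\varepsilon)\big)^{\lambda}.$$
*The constants depend only on $d,q,r$ and the $\beta_F$. The upper bound holds for every $H$.*

*Proof.* See Appendix B. $\square$

The simplest case concerns two splits that both satisfy a bound of the type A2.

**Corollary 1.** *Let $1\le q<\infty$, and let $I_1,I_2\subset[d]$ be such that neither contains the other. Assume that $u\in\mathscr U$ satisfies $\sup_\mu d_n(\mathscr S_\mu)\le n^{-\beta_k}$ for $\mu=y_{I_k}$, $k=1,2$, and all $n\ge1$. Put $\sigma=1/\beta_1+1/\beta_2$. Then a DOD with input $y_{I_1\cap I_2}$ reaches $L^q$ error $\varepsilon$ with*
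$$O\big(\varepsilon^{-\max\{\sigma,q\}}\big)\ \text{modes if }\sigma\ne q,\qquad O\big(\varepsilon^{-q}\log^2(1/\varepsilon)\big)\ \text{modes if }\sigma=q .$$
*Neither bound can be improved over this class of maps.*

*Proof.* Apply Theorem 2 and Lemma 1 with $r=\infty$ and $\mathcal F=\{I_1^c,I_2^c\}$. The only cover is $x=(1,1)$, so $\varphi(\theta)=\theta\sigma+(1-\theta)q$. $\square$

Fractional weights matter once there are three splits. For instance, let $\mathcal F$ consist of all subsets of $[d]$ of size $d-p$, where $1\le p<d$, and take $\beta_F=\beta$ and $r=\infty$. The least weight of a cover is $d/(d-p)$, so
$$s_*=\frac{\max\{d/\beta,\ qp\}}{d-p}.$$

### 4.2 Which exponents can occur

We now describe all the relations among the exponents of a single problem. The equivalence of (b) and (c) below is the known description of fractionally subadditive functions as maxima of additive ones [16]. The new content is their equivalence with (a).

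**Theorem 3.** *Let $1\le q<\infty$, and let $H$ be infinite-dimensional. For a function $s:2^{[d]}\to[0,\infty)$, the following are equivalent.*

*(a) There is $u\in\mathscr U$ with $s_q(F)=s(F)$ for all $F$.*

*(b) The function $s$ is nondecreasing, $s(\emptyset)=0$, and every fractional cover $x$ of every nonempty set $K$ satisfies*
$$s(K)+q\le\sum_Fx_F\big(s(F)+q\big).\tag{3}$$

*(c) There is a finite nonempty set $\mathcal Z\subset[0,\infty)^d$ such that $s(F)=\max_{z\in\mathcal Z}(z(F)-q)_+$ for all $F$.*

*Proof.* (a)$\Rightarrow$(b). Only (3) needs proof. Take $\eta>0$, $r=q$ and $\beta_F=1/(s(F)+\eta)$. A small positive multiple of $u$ belongs to $\mathscr C$ and has the same exponents. Here $\tau\ge\sigma$, so Theorem 2 gives
$$s(K)\le\tau(x)=\sum_Fx_F\big(s(F)+\eta+q\big)-q .$$
Let $\eta\to0$.

(b)$\Rightarrow$(c). We claim that for every nonempty $K$ there is a vector $z^K\ge0$, supported on $K$, with
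$$z^K(K)=s(K)+q,\qquad z^K(F)\le s(F)+q\quad\text{for all }F\subseteq[d].\tag{4}$$
By monotonicity, it suffices to consider $F\subseteq K$. The case $|K|=1$ is immediate. Otherwise, apply (1) to the family of all nonempty proper subsets of $K$, with $c_F=s(F)+q$. By (3), the maximizer satisfies $z(K)\ge s(K)+q$, and scaling it down gives (4). Now let $\mathcal Z$ be the set of all the vectors $z^K$.

(c)$\Rightarrow$(a). Discard the vectors with $z([d])\le q$. If none remains, take $u=0$. Otherwise, for each remaining $z$ and each integer $\ell\ge\ell_0$, let $v_{z,\ell}$ be the block of Lemma 2 with $h=\ell$ and $k_i=\lfloor\ell z_i/q\rfloor$. Here $\ell_0$ is so large that $h\le k([d])$ always holds. For this block,
$$Q^{\ell(z(F)-q)_+/q-d}\le M_F\le Q^{\ell(z(F)-q)_+/q}.$$
Place the blocks in mutually orthogonal subspaces, and set
$$u=c\sum_{z,\ell}\ell^{-2}v_{z,\ell}.$$
The series converges uniformly, and $u\in\mathscr U$ for small $c>0$.

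Reproducing exactly all blocks of level at most $\ell$ takes at most $|\mathcal Z|\,\ell\,Q^{\ell s(F)/q}$ modes on each slice. The remaining blocks have total $L^q$ norm $O(Q^{-\ell/q})$. Hence $s_q(F)\le s(F)$.

If $s(F)>0$, choose $z$ attaining the maximum in (c), and project $u$ onto the span of $v_{z,\ell}$. Lemmas 1 and 2 give
$$e_{n,q}(F)\ge c\,2^{-d-1}\ell^{-2}Q^{-\ell/q}\qquad\text{for }n\le\tfrac12Q^{\ell s(F)/q-d}.$$
Hence $s_q(F)\ge s(F)$. $\square$

The lower bound announced in the Introduction follows. It applies to every problem in our setting, whatever the architecture and the training procedure.

**Corollary 2.** *Let $1\le q<\infty$ and $u\in\mathscr U$, and assume that $s_0:=s_q([d])$ is finite. There is a vector $z\ge0$ with $z([d])=s_0+q$ such that every input set $I$ satisfies*
$$s_q(I^c)\ge\big(s_0-z(I)\big)_+ .\tag{5}$$
*In particular, the average of $s_q(I^c)$ over the sets $I$ of size $p$ is at least $s_0-\frac pd(s_0+q)$. Conversely, for every $s_0\ge0$ and every such $z$, there is a map with equality in (5) for all $I$.*

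*Proof.* Take $z=z^{[d]}$ in (4). Then $s_q(I^c)+q\ge z(I^c)=s_0+q-z(I)$. For the converse, take $\mathcal Z=\{z\}$ in Theorem 3. $\square$

**Remark 2.** The restriction $q<\infty$ is necessary: *every* nondecreasing $s:2^{[d]}\to[0,\infty)$ with $s(\emptyset)=0$ occurs as $s_\infty$. Indeed, for nonempty $K$ and $\ell\ge1$, put $m=\lfloor\ell s(K)\rfloor$. Let $v_{K,\ell}$ be the block with $k_i=m$ on $K$, $k_i=0$ elsewhere, and $h=(|K|-1)m$. Then $M_F=Q^m$ if $F\supseteq K$, and $M_F=1$ otherwise. The truncation and projection arguments above, applied to the orthogonal sum $c\sum_{K,\ell}Q^{-\ell}v_{K,\ell}$, give $s_\infty=s$.

## 5 Discovering the decoupling

A direct way to choose $p$ inputs is to train a DOD for each of the $\binom dp$ splits and compare the observed rates. Theorem 3 shows that, for large $d$, most of these experiments are redundant.

We use an idealized model. The map $u\in\mathscr U$ is unknown and has finite exponents, and a *query* at $F$ returns $s_q(F)$ exactly. Only queries are counted. The cost of an input set is
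$$c(I)=s_q(I^c)+q .$$
We call a set $I$ of size $p$ *$\eta$-optimal* if $c(I)\le(1+\eta)\min_{|I'|=p}c(I')$. The upper bound below uses the random pools of group testing, and the lower bound is a hidden-set argument in the style of [17].

**Theorem 4.** *Let $1\le q<\infty$, $1\le p<d$ and $0<\eta\le1/3$.*

*(i) A randomized algorithm finds an $\eta$-optimal set with probability at least $3/4$, using $\lceil8(8/\eta)^{p+1}\log(4d)\rceil$ nonadaptive queries.*

*(ii) Let $H$ be infinite-dimensional and $d\ge p/\eta$. Any randomized adaptive algorithm that succeeds with probability at least $3/4$ for every $u$ needs at least $\frac34(3\eta)^{-p}-1$ queries in the worst case.*

*Proof.* (i) Let $\zeta=\eta/8$, and let $T$ be the stated number of queries. Draw $F_1,\dots,F_T$ independently, omitting each index independently with probability $\zeta$, and query these sets. Return a set $I$ of size $p$ that minimizes
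$$\tilde c(I)=\min\Big\{\sum_kx_k\big(s_q(F_k)+q\big):\ x\ge0,\ \sum_{k:\,i\in F_k}x_k\ge1\ \text{for all }i\notin I\Big\},$$
where $\min\emptyset=\infty$. For $K=I^c$ and any feasible $x$, (4) gives
$$c(I)=z^K(K)\le\sum_kx_kz^K(F_k)\le\sum_kx_k\big(s_q(F_k)+q\big).$$
Thus $c\le\tilde c$, and it suffices to show that $\tilde c(I_*)\le(1+\eta)c(I_*)$ for a fixed optimal set $I_*$.

Let $B$ count the queried sets disjoint from $I_*$. For $i\notin I_*$, let $B_i$ count those among them that also omit $i$. These variables are binomial, with means $T\zeta^p$ and $T\zeta^{p+1}$. By the Chernoff bounds, the inequalities
$$B\ge\tfrac12T\zeta^p,\qquad B_i\le2T\zeta^{p+1}\quad(i\notin I_*)$$
all hold with probability at least $1-d\exp(-T\zeta^{p+1}/8)\ge3/4$.

In that event $B_i\le4\zeta B$. Giving weight $1/((1-4\zeta)B)$ to each of the $B$ sets is therefore feasible for $I_*$. Each of these sets is contained in $I_*^c$, so monotonicity yields
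$$\tilde c(I_*)\le\frac{c(I_*)}{1-4\zeta}\le(1+\eta)c(I_*).$$

(ii) Let $\zeta=3\eta$. For $|I|=p$, define
$$s^I(F)=q\Big(\frac{|F|}d+\zeta\,\mathbf 1_{F\cap I\ne\emptyset}-1\Big)_+,\qquad s^\circ(F)=q\Big(\frac{|F|}d+\zeta-1\Big)_+ .$$
Both functions are realized by maps in $\mathscr U$. To see this, apply Theorem 3(c) to the vectors with entries $z_j=q/d+q\zeta\mathbf 1_{j=i}$, where $i$ ranges over $I$ and over $[d]$, respectively.

Under $s^I$, the set $I$ has cost $q$. Every other set of size $p$ has cost $q(1-p/d+\zeta)\ge q(1+2\eta)$. Hence $I$ is the only acceptable answer.

Choose $I$ uniformly at random. The values $s^I(F)$ and $s^\circ(F)$ differ only if $I\subseteq F^c$ and $|F^c|<\zeta d$. For fixed $F$, this has probability at most $\zeta^p$.

Now fix the random choices of an algorithm making at most $T$ queries, and run it against $s^\circ$. Its run against $s^I$ is identical except with probability at most $T\zeta^p$. Its output against $s^\circ$ equals $I$ with probability at most $(p/d)^p\le\zeta^p$. Averaging over the random choices gives $3/4\le(T+1)\zeta^p$. $\square$

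**Remark 3.** No such saving is possible with worst-case widths. By Remark 2, we may have $s_\infty(F)=0$ when $|F|<d-p$ or $F=I^c$, and any common positive value otherwise. Locating $I$ then takes of the order of $\binom dp$ queries.

## 6 Conclusions

For mean errors and independent uniform parameters, we have determined all the relations among the finite convergence exponents of the different decouplings of a continuous solution map. They limit what a DOD can gain over a global basis. We have also found exactly which rate can be guaranteed when the inputs of the network are reduced to those shared by several good splits.

The results count modes, and say nothing about the number of weights or snapshots needed to learn the basis. The extremal maps are synthetic, so a specific PDE may satisfy stronger relations. Finally, Theorem 4 answers the discovery question of [1] only in a model with exact access to asymptotic exponents. A version based on finitely many snapshots remains open.

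## A Proof of Theorem 1

In the three lemmas below, $H$ is finite-dimensional. For a positive semidefinite matrix $A$, put $\Phi(A)=\operatorname{tr}(A\log A)$, with $0\log0=0$. We use one external result [18]: the relative entropy
$$D(A\|B)=\operatorname{tr}A(\log A-\log B)$$
is jointly convex on pairs of positive definite matrices. In particular, $\Phi$ is convex.

The first lemma is a form of the noncommutative Shearer inequality. We include its proof for completeness.

**Lemma A1.** *Let $Z$ be a bounded measurable map from $Y$ to the positive semidefinite matrices, and let $Z_F$ be its average over the variables $y_F$. Put $f(F)=\mathbb E\Phi(Z)-\mathbb E\Phi(Z_F)$. Then every fractional cover $x$ of $[d]$ satisfies $f([d])\le\sum_Fx_Ff(F)$.*

*Proof.* After replacing $Z$ by $Z+\eta\,\mathrm{Id}$ and later letting $\eta\to0$, we may assume that $Z$ is uniformly positive definite. For $i\notin F$, the matrix $Z_{F\cup\{i\}}$ is the average of $Z_F$ over $y_i$. Hence
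$$\Delta_i(F):=f(F\cup\{i\})-f(F)=\mathbb E\,D(Z_F\|Z_{F\cup\{i\}}),$$
and $\Delta_i(F)\ge0$ by the convexity of $\Phi$.

If $F'\subseteq F$, the pair $(Z_F,Z_{F\cup\{i\}})$ is the average of $(Z_{F'},Z_{F'\cup\{i\}})$ over $y_{F\setminus F'}$. Joint convexity and Jensen's inequality give $\Delta_i(F)\le\Delta_i(F')$. Therefore
$$f(F)=\sum_{i\in F}\Delta_i(F\cap[i-1])\ge\sum_{i\in F}\Delta_i([i-1]).$$
Multiply by $x_F$ and sum over $F$. The result is at least $\sum_i\Delta_i([i-1])=f([d])$. $\square$

**Lemma A2.** *Let $\rho$ be positive semidefinite with trace $1$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. If $n\ge1$ is an integer and $\sum_{i>2^jn}\lambda_i\le4^{-\gamma j}$ for all $j\ge0$, then $-\Phi(\rho)\le\log(C_\gamma n)$.*

*Proof.* Let $j(i)$ be the least $j\ge0$ with $i\le2^jn$. The numbers $(2n\,4^{j(i)})^{-1}$ have sum at most $1$. Gibbs' inequality therefore gives
$$-\Phi(\rho)\le\log(2n)+(\log4)\sum_i\lambda_i\,j(i).$$
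Finally, $\sum_i\lambda_i\,j(i)=\sum_{j\ge0}\sum_{i>2^jn}\lambda_i\le1/(1-4^{-\gamma})$. $\square$

The next lemma contracts a few directions so that the vectors that remain long are well spread. Fix a continuous function $g:[0,\infty)\to[0,1]$ that equals $0$ on $[0,t^2]$ and $1$ on $[4t^2,\infty)$.

**Lemma A3.** *For every $\kappa>0$ there are a linear contraction $T$ and a subspace $W$ with the following property. Put*
$$\tilde u=Tu,\qquad w=\mathbf 1_G\,g(\|\tilde u\|^2),\qquad Z=w\,\frac{\tilde u\tilde u^\top}{\|\tilde u\|^2},$$
*with $Z=0$ where $\tilde u=0$. Then*
$$\mathbb EZ\preceq\kappa\,\mathrm{Id},\qquad\kappa\dim W\le\mathbb Ew,\qquad\operatorname{dist}(u,W)\le\|\tilde u\|\ \text{ on }Y .$$

*Proof.* The function $\psi(a)=\int_0^ag(b)\,db/b$ is nonnegative and of class $C^1$. Minimize
$$J(A)=\mathbb E\big[\mathbf 1_G\,\psi(\langle Au,u\rangle)\big]-\kappa\log\det A$$
over the symmetric matrices with $0\prec A\preceq\mathrm{Id}$. The determinant is bounded away from zero on each sublevel set, so a minimizer $A$ exists.

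Let $T=A^{1/2}$, and let $W$ be the sum of the eigenspaces of $A$ with eigenvalue less than $1$. The map $T$ preserves $W$ and is the identity on $W^\perp$. Hence $\operatorname{dist}(u,W)\le\|Tu\|$.

For a symmetric matrix $B$, put $A_\eta=T(\mathrm{Id}+\eta B)T$. Then
$$\frac{d}{d\eta}J(A_\eta)\Big|_{\eta=0}=\operatorname{tr}\big(B(\mathbb EZ-\kappa\,\mathrm{Id})\big).$$
This derivative is nonnegative whenever $A_\eta$ is admissible for small $\eta>0$.

That is the case for $B=-ee^\top$ with any $e\in H$, which gives $\mathbb EZ\preceq\kappa\,\mathrm{Id}$. It is also the case for $B=P_W$, because the eigenvalues of $A$ on $W$ are strictly less than $1$. This gives
$$\kappa\dim W\le\operatorname{tr}(P_W\mathbb EZ)\le\operatorname{tr}\mathbb EZ=\mathbb Ew.\qquad\square$$

*Proof of Theorem 1.* Since $u(Y)$ is compact, some orthogonal projection of finite rank moves each of its points by at most $t$. Projecting preserves (2). It therefore suffices to treat finite-dimensional $H$, with $2t$ in place of $3t$.

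Put $M=\prod_F(C_\gamma n_F)^{x_F}$, apply Lemma A3 with $\kappa=\delta^{|x|}/M$, and let $\omega=\mathbb Ew$. On the set $G\cap\{\operatorname{dist}(u,W)>2t\}$ we have $w=1$, so this set has probability at most $\omega$. Also $\dim W\le\omega/\kappa$. Both conclusions will thus follow from $\omega\le\delta$. We may assume $\omega>0$.

Fix $F\in\mathcal F$ and a value of $y_{F^c}$ for which $w_F:=\operatorname{tr}Z_F$ is positive. The matrix $\rho=Z_F/w_F$ is a weighted average of the rank-one projectors onto the vectors $\tilde u(y)$. Only points $y$ of the slice with $y\in G$ and $\|\tilde u(y)\|>t$ contribute.

Let $V$ be a subspace of dimension at most $2^jn_F$ attaining the width in (2). Since $T$ is a contraction, the contributing points satisfy
$$\operatorname{dist}\big(\tilde u/\|\tilde u\|,\,TV\big)\le2^{-\gamma j}.$$
Hence $\operatorname{tr}((\mathrm{Id}-P_{TV})\rho)\le4^{-\gamma j}$. By Ky Fan's maximum principle, $\rho$ satisfies the hypothesis of Lemma A2 with $n=n_F$. Consequently,
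$$-\Phi(Z_F)=-w_F\log w_F-w_F\Phi(\rho)\le-w_F\log w_F+w_F\log(C_\gamma n_F).$$
The resulting bound also holds when $w_F=0$. Since $\mathbb Ew_F=\omega$, Jensen's inequality yields
$$-\mathbb E\Phi(Z_F)\le\omega\log(C_\gamma n_F/\omega).$$

On the other hand, $\mathbb EZ\preceq\kappa\,\mathrm{Id}$ gives $-\Phi(\mathbb EZ)\ge\omega\log(1/\kappa)$. Moreover, $\mathbb E\Phi(Z)=\mathbb E[w\log w]\le0$. Rearranging Lemma A1 and using $|x|\ge1$, we obtain
$$\omega\log\frac1\kappa\ \le\ -\Phi(\mathbb EZ)\ \le\ (|x|-1)\,\mathbb E\Phi(Z)-\sum_Fx_F\,\mathbb E\Phi(Z_F)\ \le\ \omega\log\frac M{\omega^{|x|}} .$$
Thus $\omega^{|x|}\le\kappa M=\delta^{|x|}$, as required. $\square$

## B Proof of Theorem 2

The positive constants $c,C$ depend only on $d,q,r$ and the $\beta_F$. They may change from line to line.

### B.1 Upper bound

Let $u\in\mathscr C$ and $\gamma=\frac12\min_F\beta_F$. Write $\mu=y_{K^c}$ and $\nu=y_K$.

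*Step 1: one scale.* Fix $t,\delta\in(0,1]$ and a cover $x$, and set
$$n_F=\Big\lceil\big(2/(t\delta^{1/r})\big)^{1/\beta_F}\Big\rceil .$$
By Lemma 1, there are finitely valued Borel maps $V_{F,j}(y_{F^c})$, of dimension at most $2^jn_F$, with
$$\|\operatorname{dist}(u,V_{F,j})\|_{L^r}\le2(2^jn_F)^{-\beta_F}\le4^{-\gamma j}\,t\,\delta^{1/r}.$$
Let $G$ be the set on which $\operatorname{dist}(u,V_{F,j})\le2^{-\gamma j}t$ for all $F\in\mathcal F$ and $j\ge0$. For $r<\infty$, Markov's inequality gives
$$\mathbb P(G^c)\le|\mathcal F|\,\delta\sum_{j\ge0}2^{-\gamma jr}\le C\delta .$$
For $r=\infty$, we have $\mathbb P(G^c)=0$.

For each $\mu$, apply Theorem 1 to $u(\mu,\cdot)$ on $[0,1]^K$ and to the corresponding section $G_\mu$ of $G$. Since $|x|-1+\sigma(x)/r=\tau(x)/q$, we obtain a subspace $W(\mu)$ with
$$\dim W(\mu)\le C\,t^{-\sigma(x)}\delta^{-\tau(x)/q},\qquad\mathbb P_\nu\big(\operatorname{dist}(u,W(\mu))>3t\big)\le\delta+\mathbb P_\nu(G_\mu^c).\tag{6}$$

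*Step 2: summing the scales.* Let $\ell\ge1$ be an integer. For $a=1,\dots,\ell$, take covers $x^a$ and numbers $\pi_a\in(0,1]$ with $\sum_a\pi_a\le C$, to be specified in Step 3. Let $W_a(\mu)$ be the subspace in (6) for the cover $x^a$ and
$$t_a=2^{-a},\qquad\delta_a=\pi_a2^{-q(\ell-a)} .$$
The sum $\widehat W(\mu)$ of these subspaces has dimension at most
$$n=\Big\lfloor C\sum_{a=1}^\ell\pi_a^{-\tau(x^a)/q}\,2^{a\sigma(x^a)+(\ell-a)\tau(x^a)}\Big\rfloor .$$

The distance from $u$ to $\widehat W(\mu)$ is at most $1$. If it exceeds $3t_\ell$, it therefore lies in $(3t_a,6t_a]$ for some $a$. Hence
$$\operatorname{dist}(u,\widehat W(\mu))^q\le(3t_\ell)^q+\sum_a(6t_a)^q\,\mathbf 1\{\operatorname{dist}(u,W_a(\mu))>3t_a\}.$$
Integrating in $\nu$ and using (6) bounds $d_{n,q}(\mu)^q$ by a measurable function of $\mu$, so no measurable selection of $\widehat W$ is needed. Integrating that bound in $\mu$ gives
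$$e_{n,q}(K)^q\le C2^{-q\ell}+C\sum_at_a^q\delta_a\le C2^{-q\ell}.$$

*Step 3: choice of the weights.* In all cases we may take $\pi_a=1/\ell$ and let each $x^a$ minimize $\max\{\sigma,\tau\}$. This gives $n\le C\ell^{1+s_*/q}2^{\ell s_*}$.

If $\varphi$ has a unique maximizer $\theta_*$, then $\varphi(\theta)\le s_*-c|\theta-\theta_*|$, because $\varphi$ is concave and piecewise affine. In this case, let $x^a$ attain $\varphi(a/\ell)$, and take $\pi_a=(1+|a-\theta_*\ell|)^{-2}$. Since $\tau$ is bounded on the set of covers,
$$n\le C2^{\ell s_*}\sum_a(1+|a-\theta_*\ell|)^{C}\,2^{-c|a-\theta_*\ell|}\le C2^{\ell s_*}.$$
Choosing $2^{-\ell}$ comparable to a small multiple of $\varepsilon$ proves the upper bound.

### B.2 Lower bound

By using maps that depend only on $y_K$, we may assume $K=[d]$.

*Step 1: the blocks.* Let $\ell$ be a large integer. For $a\in\{0,\dots,\ell\}$, put
$$h_a=\lceil q(\ell-a)\rceil,\qquad\eta_a=Q^{-a-h_a/r}.$$
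Apply (1) with $c_F=h_a+(a+h_a/r)/\beta_F$. The maximizer $z$ satisfies
$$z([d])-h_a=\min_x\big[a\sigma(x)+h_a\tau(x)/q\big]\ge\ell\varphi(a/\ell).$$
For large $\ell$ the right-hand side exceeds $d$. Lemma 2 then applies with $k_i=\lfloor z_i\rfloor$ and $h=h_a$. It gives a block $v_a$ with
$$M_F\le\eta_a^{-1/\beta_F}\quad(F\in\mathcal F),\qquad M_{[d]}\ge Q^{\ell\varphi(a/\ell)-d},\qquad\|Q^{-a}v_a\|_{L^r}\le\eta_a.\tag{7}$$
We also record that
$$Q^{-q\ell-1}\le Q^{-aq-h_a}\le Q^{-q\ell}.\tag{8}$$

*Step 2: a single block.* The map $Q^{-a}v_a$ belongs to $\mathscr C$. Indeed, for $F\in\mathcal F$ its error $e_{n,r}(F)$ vanishes when $n\ge M_F$, and is at most $\eta_a\le n^{-\beta_F}$ when $n<M_F$.

Let $\theta_*$ maximize $\varphi$ and take $a=\lfloor\theta_*\ell\rfloor$, so that $\ell\varphi(a/\ell)\ge\ell s_*-C$. By Lemma 2(iii), (7) and (8),
$$e_{n,q}([d])\ge cQ^{-\ell}\qquad\text{for }n\le cQ^{\ell s_*}.$$
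This proves the lower bound when $\lambda=0$.

*Step 3: superposing blocks.* Suppose now that $\varphi=s_*$ on an interval $[\theta_1,\theta_2]$, where we may take $\theta_1<\theta_2<1$. One of the affine pieces of $\varphi$ is then constant, so $\sigma(x)=\tau(x)$ for some cover $x$. Since $|x|>1$, this forces $r>q$.

Let $\mathcal A$ be the set of integers in $[\theta_1\ell,\theta_2\ell]$, and let $m=|\mathcal A|$, so that $m\asymp\ell$. Place the blocks $v_a$, $a\in\mathcal A$, in mutually orthogonal subspaces with projectors $\Pi_a$.

The blocks vanish on $\partial Y$, so they may be translated modulo $1$ without affecting Lemma 2. Let $B_a=\{v_a\ne0\}$. Under independent uniform translations, $\mathbb P(B_a\cap B_{a'})$ has mean $Q^{-h_a-h_{a'}}$ for $a\ne a'$. We can therefore fix the translations so that
$$\sum_{a\ne a'}Q^{h_a}\,\mathbb P(B_a\cap B_{a'})\le m^2Q^{-q(1-\theta_2)\ell}=o(1)\qquad\text{as }\ell\to\infty.\tag{9}$$

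Set $u=\sum_{a\in\mathcal A}Q^{-a}v_a$, so that $\|u\|\le2$ on $Y$. Each $\eta_a$ is within a factor $Q$ of $Q^{-q\ell/r}Q^{-a(1-q/r)}$, which decreases geometrically in $a$ because $r>q$. Hence, for every $\eta>0$,
$$\sum_{\eta_a>\eta}\eta_a^{-1/\beta_F}\le C\eta^{-1/\beta_F},\qquad\sum_{\eta_a\le\eta}\eta_a\le C\eta .$$
Reproduce exactly the blocks with $\eta_a>\eta$ and discard the others. By (7), a suitable choice of $\eta$ gives $e_{n,r}(F)\le Cn^{-\beta_F}$ for all $n\ge1$ and $F\in\mathcal F$. Thus $u/C\in\mathscr C$, with $C$ independent of $\ell$.

*Step 4: the error of a global basis.* Let $M=Q^{\ell s_*-d}$, and suppose that $\dim W\le mM/4$. Since $\sum_a\operatorname{tr}(P_W\Pi_a)\le\dim W$, at least $m/2$ indices satisfy $\operatorname{tr}(P_W\Pi_a)\le M/2$. For these indices, Lemma 2 and (7) give
$$\mathbb E\operatorname{dist}(v_a,W)^q\ge cQ^{-h_a}.$$

We have $u=Q^{-a}v_a$ on the set $B_a\setminus\bigcup_{a'\ne a}B_{a'}$, and these sets are pairwise disjoint. Also $\operatorname{dist}(v_a,W)\le\mathbf 1_{B_a}$. Using (8) and (9), we conclude that
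$$\mathbb E\operatorname{dist}(u,W)^q\ \ge\ \sum_{a\in\mathcal A}Q^{-aq}\Big(\mathbb E\operatorname{dist}(v_a,W)^q-\sum_{a'\ne a}\mathbb P(B_a\cap B_{a'})\Big)\ \ge\ Q^{-q\ell}\big(cm-o(1)\big).$$

Therefore, for $\varepsilon_\ell=c\,\ell^{1/q}Q^{-\ell}$ with $c$ small enough, some map in $\mathscr C$ satisfies
$$N_q(\varepsilon_\ell;[d])\ \ge\ \frac{mM}4\ \asymp\ \varepsilon_\ell^{-s_*}\,\ell^{1+s_*/q}.$$
Consecutive values of $\varepsilon_\ell$ have bounded ratio, and $\ell\asymp\log(1/\varepsilon_\ell)$. Since $N_q$ is monotone in $\varepsilon$, the lower bound holds for all sufficiently small $\varepsilon$. $\square$
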